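# Integrality Gap Lower Bounds for Semidefinite Programming Models of the Minimum Labeling Spanning k-Forest Problem

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Estudam-se relaxações do problema da k-floresta geradora minimamente rotulada cujas restrições podem depender do grafo, mas não dos custos dos rótulos. Para todo $\varepsilon\in(0,1)$ existe $\delta>0$ tal que, para $n$ grande e $k\le n/2$, alguma rotulação de $K_n$ força toda relaxação semidefinida de tamanho até $n^{\delta\log n}$ a ter gap de integralidade maior que $n^{1-\varepsilon}$, já com custos 0 e 1. Para $k=1$, essa cota de tamanho é ótima a menos da constante $\delta$.

**PALAVRAS CHAVE.** Florestas Geradoras, Programação Semidefinida, Gap de Integralidade.

**ABSTRACT**

This work studies relaxations of the minimum labeling spanning k-forest problem whose constraints may depend on the graph, but not on the label costs. For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for large $n$ and $k\le n/2$, some labeling of $K_n$ forces every semidefinite relaxation of size at most $n^{\delta\log n}$ to have integrality gap above $n^{1-\varepsilon}$, already for costs 0 and 1. The greedy algorithm, in contrast, has a logarithmic approximation factor. For $k=1$, the size bound is optimal up to the constant $\delta$.

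**KEYWORDS.** Spanning Forests. Semidefinite Programming. Integrality Gap.

**Paper topics** (Discrete Optimization, Mathematical Programming)

## 1. Introduction

Let $G=(V,E,L,\ell)$ be an edge-labeled graph (ELG) on $n$ vertices, where $\ell:E\to L$ gives the label of each edge. The minimum labeling spanning $k$-forest problem (MSLkFP) asks for a spanning forest that has at most $k$ components and uses as few labels as possible. If the labels have costs $c\in\mathbb R_+^L$, the least total label cost of such a forest is denoted $\mathrm{OPT}(c)$. Let $b$ be the largest number of edges sharing a label, and let $H_b=\sum_{i\le b}1/i$. Logarithms are in base 2.

The problem is due to [Corrêa and Campêlo, 2024]. In [Corrêa and Campêlo, 2025], a greedy algorithm is shown to have tight approximation factor $H_b$, and a flow model is reinforced with two families of valid inequalities.

The relaxation of the reinforced model can still be weak. Give one label to $n/3$ disjoint triangles of $K_n$, and distinct labels to all other edges. The relaxation has a point of value 1, which buys the triangle label and uses each vertex as a root to the extent $k/n$. For $k\le n/3$, the optimum is $n/3-k+1$.

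This work asks how far any further reinforcement can go, allowing new variables, new inequalities and semidefinite constraints.

**Definition 1.1.** *A semidefinite model of size $r$ for $(G,k)$ is a set $\mathcal P\subseteq\mathbb R^L$ such that:*

- *$\mathcal P$ is an affine image of an affine section of the cone of $r\times r$ positive semidefinite (PSD) matrices;*
- *$\mathcal P$ contains the label incidence vector of every spanning forest with at most $k$ components.*

*Its gap is at most $\gamma$ if $c\cdot z\ge \mathrm{OPT}(c)/\gamma$ for all $z\in\mathcal P$ and $c\in\mathbb R_+^L$.*

A linear relaxation with $r$ inequalities is a special case. The costs must be allowed to vary, since for unit costs alone the single inequality $\sum_l z_l\ge\mathrm{OPT}$ closes the gap. Only costs 0 and 1 will be used, and a label of cost 0 can be read as one that has already been selected.

**Theorem 1.2.** *There is a constant $\alpha>0$ such that the following holds for all large $n$, all $1\le k\le n/2$ and all real $1\le j\le\log n$. For some ELG on $K_n$, every semidefinite model with gap at most $n/2^j$ has size at least*
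$$n^{-7}\cdot 2^{\alpha j^2/\log\left(\frac{2\log n}{j}\right)}.$$

Taking $j=\varepsilon\log n$ and $j=C\sqrt{\log n\log\log n}$ gives the two main cases.

**Corollary 1.3.** *Fix $\varepsilon\in(0,1)$ and $a>0$. There are $\delta,C>0$ such that, for large $n$ and $k\le n/2$:*

1. *for some ELG on $K_n$, every semidefinite model of size at most $n^{\delta\log n}$ has gap above $n^{1-\varepsilon}$;*
2. *for some ELG on $K_n$, every semidefinite model of size at most $n^a$ has gap above $n/2^{C\sqrt{\log n\log\log n}}$.*

Known results give gap $n$ at polynomial size and, for $k=1$, gap $2H_b$ at size $n^{O(\log n)}$ (Section 7). For spanning trees, therefore, the worst-case size needed for gap $n^{0.99}$ and the size needed for gap $O(\log n)$ are both $n^{\Theta(\log n)}$.

## 2. Related Work

The case $k=1$ goes back to [Chang and Leu, 1997]. The greedy algorithm received a logarithmic guarantee in [Krumke and Wirth, 1998] and its tight factor $H_b$ in [Xiong et al., 2005]. Label costs were treated in [Hassin et al., 2007], and models and valid inequalities in [da Silva, 2018]. For every $k$, the greedy guarantee with costs is an instance of the following result.

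**Theorem 2.1** (Wolsey [1982])**.** *Let $\kappa(S)$ be the number of components of the spanning subgraph with labels in $S$, and let $f(S)=n-\max\{\kappa(S),k\}$. Suppose that $\kappa(L)\le k$ and that $z\ge0$ satisfies*
$$\sum_l \big(f(S\cup\{l\})-f(S)\big)z_l\ge f(L)-f(S)\qquad\text{for all }S\subseteq L.$$
*Then the cost-weighted greedy algorithm finds a solution of cost at most $H_b\,c\cdot z$.*

Small linear relaxations can be built from monotone formulas, through a connection found in [Hrubeš, 2012] and [Göös et al., 2018].

**Theorem 2.2** (Fiorini et al. [2021], Theorem 4)**.** *Let $\mathcal F\subseteq\{0,1\}^L$ be defined by a monotone formula of size $t$. Then some polytope between $\mathcal F$ and $[0,1]^L$ has an extended formulation with at most $2|L|t$ inequalities and satisfies every inequality $\sum_{l\in K}z_l\ge1$ that is valid for $\mathcal F$.*

Lower bounds for general semidefinite models were first obtained for explicit problems in [Lee et al., 2015], following the linear case in [Chan et al., 2016]. Their method replaces the factors of a slack matrix by low-degree squares. Much stronger bounds were recently proved for constraint satisfaction [Kothari and Lin, 2026] and for matching [OpenAI, 2026].

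The closest result in spirit is in [Pelleriti and Pokutta, 2026]. It constructs matroids from Reed–Solomon codes for which minimum-cost bases, although found greedily, need nearly exponential models at every constant gap. For the MSLkFP, reductions from set cover cannot give more than a logarithmic gap, because set cover has a compact relaxation with that gap. No superlogarithmic bound for general semidefinite models of the problem seems to have been published.

The scheme of the proof below, including the idea of splitting low-degree squares off a PSD factor, belongs to this line of work. The obstacle specific to the MSLkFP is that the usual lifting arguments average over many variables left unconstrained by a solution, whereas a spanning forest must reach every vertex. Sections 4 and 5 arrange that averaging over about $\log^4 n$ bits suffices.

Lemma 6.1 is related to the degree bounds for ordered search in [Buhrman and de Wolf, 1999] and [Bun and Voronova, 2023]. The latter loses a factor $(\log\log n)^2$, so a different argument is given here.

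## 3. Factorization of a Model

Throughout, $\|\cdot\|$ is the Frobenius norm on matrices, and $\|F\|_2^2=\mathbb E\|F\|^2$ for a matrix-valued function $F$. The first step is the standard factorization of [Gouveia et al., 2013], with a rescaling similar to that of [Briët et al., 2015].

**Lemma 3.1.** *Suppose that $(G,k)$, with $G$ simple, has a model of size $r$ and gap at most $1/\eta$, where $0<\eta\le1$. Put $\rho=6rn^4$. For the sets $S$ with $\kappa(S)\le k$ and the costs $c\in\{0,1\}^L$ with $\mathrm{OPT}(c)\ge1$, there are PSD matrices $A_S$ and $B_c$ such that*
$$c(S)-\eta=\rho\operatorname{Tr}(A_SB_c),\qquad \operatorname{Tr}A_S\le1,\qquad\operatorname{Tr}B_c\le\tfrac13 .$$

*Proof.* The affine function $c\cdot z-\eta$ is nonnegative on the section defining the model. By conic duality in the smallest face containing that section, it equals $\operatorname{Tr}(XB)+\beta$ there, for some $B\succeq0$ and $\beta\ge0$.

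For each $S$, choose a feasible forest with labels in $S$ and a matrix $X$ representing it. One extra diagonal entry accounts for $\beta$, and $|L|$ more account for the labels of $S$ that the forest does not use. This gives $c(S)-\eta=\operatorname{Tr}(A_SB_c)$ with matrices of order $R\le r+n^2\le2rn^2$.

Restrict to the span of the ranges of the $A_S$, and let $\bar A$ maximize the determinant over their convex hull. After a congruence, $\bar A$ is the identity. Differentiating the determinant toward $A_S$ gives $\operatorname{Tr}A_S\le R$. Also, $\operatorname{Tr}B_c=\operatorname{Tr}(\bar AB_c)\le n^2$. Scaling the two families completes the proof. ∎

## 4. Hard Instances

Put $s=\lceil\log^2n\rceil$ and fix integers $d,q$ with
$$40\le d\le\tfrac18\log n,\qquad \max\{16s^6,\,8^{40}\}\le q\le n^{1/5}.\tag{1}$$
Let $m=3d+2$, $N=s^2$ and $T=\lfloor n/q^5\rfloor$. Then $m\le\log n$, $N\le\sqrt q$, $q^d\le2^s$ and $2mT\le n$.

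The graph hides copies of a path with $mT$ steps, whose labels repeat as $1,\dots,m,1,\dots,m,\dots$ A cut separating the ends of this path is described as follows.

**Definition 4.1.** *A configuration is a pair $(I,x)$, with $\emptyset\ne I\subseteq[m]$ and $x\in\{0,1\}^{\{0,\dots,mT\}}$, such that $x_0=0$, $x_{mT}=1$, and $x_{i-1}=x_i$ whenever $i=(t-1)m+l$ with $t\in[T]$ and $l\in[m]\setminus I$.*

Every configuration has $|I|\ge1$. It will be shown that small models cannot certify even a tiny positive lower bound on $|I|$.

### 4.1. The Graph and the Costs

A *table* is an array $y\in\{0,1\}^{N\times q}$. A *hub* is a Boolean function of the table that depends on at most two entries. The constants 0 and 1 are hubs, and there are at most $16N^2q^2\le q^3/s^2$ hubs.

Let $U$ be a set of *cells*, divided into rows of $q$ cells each:

- There are $m$ *switch rows*, whose cells are called switches.
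- For each switch $\beta$, hub $h$, $t\in[T]$ and $e\in\{0,1\}$, there is a *wire row* $(\beta,h,t,e)$. For a cell $u$ in this row, write $\beta(u)=\beta$.

The graph has one vertex for each hub, and two vertices $P(u,\sigma)$ and $Q(u,\sigma)$ for each wire cell $u$ and each $\sigma\in\{0,1\}$. These number at most $9mq^5T/s^2\le n/2$. Add $k-1$ *outer* vertices, and then *padding* vertices until there are $n$ in total.

The edge $P(u,\sigma)Q(u,\sigma)$ has label $\beta(u)$. Every other edge of $K_n$ has a *private* label, used nowhere else.

A *scenario* is a pair $(w,y)$, where $w\in\{0,1\}^U$ and $y$ is a table. It assigns values to the vertices:

| Vertex | Value |
|---|---|
| hub $h$ | $h(y)$ |
| $P(u,\sigma)$ | $w_u\oplus\sigma$ |
| $Q(u,\sigma)$ | $(w_u\oplus\sigma)(1-w_{\beta(u)})$ |
| padding vertex | $0$ |
| outer vertices | $2,\dots,k$, one each |

The scenario also defines costs $c_{w,y}$. The label $\beta$ costs $w_\beta$. A private label costs 1 if the ends of its edge have different values, and 0 otherwise.

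Every edge whose label costs 0 joins equal values, and $k+1$ values occur. Hence $\mathrm{OPT}(c_{w,y})\ge1$ in every scenario.

### 4.2. The Solutions

A *frame* is drawn in two steps.

1. Give each cell an independent uniform number in $[2N]$, conditioned on each row having at least $q/4$ cells with numbers above $N$. Call those cells *eligible*. For $\nu\in[N]$, the *batch* $J_\nu$ is the set of cells with number $\nu$.
2. Select one uniform eligible cell in each row, independently. Let $\beta_1,\dots,\beta_m$ be the selected switches. The *marked* cells are these switches and the selected cells of the rows $(\beta_l,h,t,e)$.

By Hoeffding's inequality, the condition in step 1 has probability at least $1-ne^{-q/8}\ge1/2$. Given the numbers, any $d$ specified cells are all marked with probability at most $(4/q)^d$.

A *plan* consists of a frame, a mask $\mu\in\{0,1\}^U$ vanishing on $\beta_1,\dots,\beta_m$, and pointers $p\in[q]^N$. Write $y(p)=(y_{\nu,p_\nu})_{\nu\in[N]}$. For $v\in\{0,1\}^N$, let $\chi(v)\in\{0,1\}^U$ equal $v_\nu$ on $J_\nu$ and 0 outside the batches.

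**Definition 4.2.** *A scenario $(w,y)$ fits a plan and a configuration $(I,x)$ if*
$$w=\mu\oplus\chi(y(p))\oplus\zeta ,$$
*where $\zeta\in\{0,1\}^U$ equals $\mathbf 1[l\in I]$ on $\beta_l$, equals $h(y)\,x_{(t-1)m+l-1+e}$ on the marked cell of row $(\beta_l,h,t,e)$, and is 0 on unmarked cells.*

**Lemma 4.3.** *Each plan has a label set $S$ with $\kappa(S)\le k$ such that $c_{w,y}(S)=|I|$ whenever $(w,y)$ fits the plan and $(I,x)$.*

*Proof.* Call two vertices *twins* if they have equal values in every scenario that fits the plan and some configuration. Let $S$ consist of $\beta_1,\dots,\beta_m$ and all private labels of edges joining twins. The cost is then $|I|$. It remains to connect all non-outer vertices.

Padding vertices are twins of the hub 0. Let $u$ be an unmarked wire cell. Then $w_u$ is a fixed function of at most one table entry, so $P(u,\sigma)$ is a twin of a hub. If $\beta(u)$ is marked, its label joins $Q(u,\sigma)$ to $P(u,\sigma)$. Otherwise the value of $Q(u,\sigma)$ is a fixed function of at most two entries, so it is also a twin of a hub.

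Now fix a hub $h$ and $a\in\{0,1\}$. For $i=(t-1)m+l$, let $u$ and $u'$ be the marked cells of rows $(\beta_l,h,t,0)$ and $(\beta_l,h,t,1)$. The vertices
$$P(u,\mu_u\oplus a),\quad Q(u,\mu_u\oplus a),\quad Q(u',\mu_{u'}\oplus a),\quad P(u',\mu_{u'}\oplus a)$$
have values
$$a\oplus h(y)x_{i-1},\quad (a\oplus h(y)x_{i-1})\mathbf 1[l\notin I],\quad (a\oplus h(y)x_i)\mathbf 1[l\notin I],\quad a\oplus h(y)x_i .$$
The middle two are twins by Definition 4.1. The first pair and the last pair are joined by the label $\beta_l$. The last vertex for $i$ is a twin of the first vertex for $i+1$.

Since $x_0=0$ and $x_{mT}=1$, these pieces form a walk from the hub $a$ to the hub $a\oplus h$. Together the walks contain all vertices of marked cells, and those with $a=0$ connect every hub to the hub 0. ∎

## 5. Reduction to Low-Degree Polynomials

This section turns a small model into a vector-valued polynomial $g$ of degree at most $d$ with $\|g(I,x)\|^2\approx|I|-\eta$. The solution factors are treated first, and then the cost factors.

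### 5.1. Averaging over Pointers

For $v\in\{0,1\}^N$, define
$$\psi(v)=\bigotimes_{\nu=1}^N\big(1,\;q^{-1/4}(-1)^{v_\nu}\big)^{\mathsf T}.$$
Its squared length is $(1+q^{-1/2})^N<3$.

**Lemma 5.1.** *Let $A(p,\sigma)$ be PSD for $p\in[q]^N$ and $\sigma\in\{0,1\}^N$. There are PSD matrices $M_y$, one for each table, such that $\mathbb E_y\|M_y\|^2\le\mathbb E\|A\|^2$ and, for all $y$ and $v$,*
$$\mathbb E_p\,A\big(p,\,v\oplus y(p)\big)=(\psi(v)\otimes \mathrm{Id})^{\mathsf T}M_y\,(\psi(v)\otimes \mathrm{Id}).$$

*Proof.* First let $N=1$. Write $A(p,\sigma)=A_p+(-1)^\sigma\hat A_p$, and put $\bar A=\mathbb E_pA_p$ and $D_y=\mathbb E_p(-1)^{y_p}\hat A_p$. The left-hand side is the PSD matrix $\bar A+(-1)^vD_y$. Write its PSD square root as $X+(-1)^vY$. Then
$$\bar A=X^2+Y^2,\qquad D_y=XY+YX,\qquad X\pm Y\succeq0 .$$
The matrix
$$M_y=\begin{pmatrix}X\\ q^{1/4}Y\end{pmatrix}\begin{pmatrix}X\\ q^{1/4}Y\end{pmatrix}^{\mathsf T}$$
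satisfies the required identity.

Since $X\succeq0$, we have $\operatorname{Tr}(XYXY)\ge0$, and so $\|D_y\|^2\ge2\operatorname{Tr}(X^2Y^2)$. If $f$ is a unit eigenvector of $Y$ with eigenvalue $\theta$, then $\|Xf\|\ge f^{\mathsf T}Xf\ge|\theta|$. Hence $\operatorname{Tr}Y^4\le\operatorname{Tr}(X^2Y^2)$. It follows that both $\operatorname{Tr}(\bar AY^2)$ and $\operatorname{Tr}Y^4$ are at most $\|D_y\|^2$. Therefore
$$\|M_y\|^2=\|\bar A+(\sqrt q-1)Y^2\|^2\le\|\bar A\|^2+q\|D_y\|^2 .$$
The entries of $y$ are independent, so $q\,\mathbb E_y\|D_y\|^2=\mathbb E_p\|\hat A_p\|^2$. This proves the case $N=1$.

For general $N$, apply this case to $(p_1,\sigma_1)$, for each value of the other arguments. The result is a PSD function of those arguments that depends only on the first row of $y$. Repeat with $(p_2,\sigma_2)$ and the independent second row, and so on. The mean square norm never increases. Each identity is linear in the new matrix, so it is preserved by the later averages. ∎

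### 5.2. Averaging over Batches

**Lemma 5.2.** *Let $X$ be a random PSD matrix taking finitely many values. Then $R=\mathbb E X^2-(\mathbb E X)^2$ is PSD and $\|R\|^2\le\frac14\mathbb E\|X^2\|^2$.*

*Proof.* We have $0\preceq R=\mathbb E(X-\mathbb EX)^2\preceq\mathbb E(X-\frac12R^{1/2})^2$. Multiplying by $R$ and taking traces gives
$$\tfrac34\operatorname{Tr}R^2\le\mathbb E\operatorname{Tr}\big(X^2R-XR^{3/2}\big).$$
For real $a,t\ge0$, maximizing over $t$ shows that $a^2t^2-at^3\le\frac4{27}a^4$. Apply this to each eigenvalue $a$ of $X$ and $t$ of $R^{1/2}$, weighted by the squared inner product of their eigenvectors. The right-hand side is thus at most $\frac4{27}\mathbb E\operatorname{Tr}X^4$. Finally, $\frac{16}{81}<\frac14$. ∎

Given a frame, let $\mathsf E$ be the operator that averages a function on $\mathbb F_2^U\times\mathbb F_2^N$ over translations by the subgroup $K=\{(\chi(v),v):v\in\mathbb F_2^N\}$.

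**Lemma 5.3.** *Let $\Phi$ be a PSD-valued function on $\mathbb F_2^U\times\mathbb F_2^N$, with trace at most 1, that does not depend on the frame. For each frame there is a matrix-valued function $Z$, of degree at most $d$ in the marked coordinates, such that for a random frame and a uniform point $\xi$,*
$$\mathbb E\,\big\|\mathsf E(\Phi-ZZ^{\mathsf T})(\xi)\big\|\le4s\,q^{-d/4}.$$

*Proof.* Divide the $N=s^2$ batches into $s$ stages of $s$ batches. Let $\mathsf E_i$ average over the translations $(\chi(v),v)$ with $v$ supported on stage $i$. Starting from $\Phi_0=\Phi$, define
$$X_i=\Phi_{i-1}^{1/2},\qquad Y_i=\mathsf E_iX_i,\qquad\Phi_i=\mathsf E_i\Phi_{i-1}-Y_i^2 .$$
By Lemma 5.2, each $\Phi_i$ is PSD and $\|\Phi_s\|_2\le2^{-s}$. The mean trace does not increase, so $\|Y_i\|_2\le\|X_i\|_2\le1$. Telescoping gives
$$\mathsf E\Phi=\mathsf E\Big(\sum_{i=1}^sY_i^2+\Phi_s\Big).\tag{2}$$

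Let $Z_i$ be the part of the Fourier expansion of $Y_i$ whose characters contain at most $d$ marked cells. We claim that
$$\mathbb E_{\rm frame}\|Y_i-Z_i\|_2^2\le2q^{-d/2}.\tag{3}$$

At the cost of a factor 2, draw the numbers of the cells without conditioning, and count the error as zero when the condition fails. Reveal the batches of the stages before $i$, which determine $X_i$. A character of $X_i$ appears in $Y_i-Z_i$ only if it survives $\mathsf E_i$ and contains more than $d$ marked cells. Let $t$ be the number of its cells outside the revealed batches.

*Case $t<s^3$.* Only these $t$ cells can be marked. The probability that at least $d$ of them are marked is at most $(4s^3/q)^d\le q^{-d/2}$.

*Case $t\ge s^3$.* The character survives only if, for each of the $s$ batches of stage $i$, the number of its cells in that batch has a prescribed parity. The $t$ cells are placed independently, and each enters a given batch with the same probability $\pi\in[\frac1{2N},\frac1N]$. Expanding the parity conditions bounds the survival probability by
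$$2^{-s}\sum_{O\subseteq[s]}(1-2\pi|O|)^t\le2^{-s}+e^{-t/N}\le2^{1-s}\le q^{-d/2}.$$

Parseval's identity now gives (3). For a fixed frame, the Cauchy–Schwarz inequality gives $\mathbb E_\xi\|Y_i^2-Z_i^2\|\le2\|Y_i-Z_i\|_2$. The matrices $Z_i$ are symmetric, so $Z=(Z_1\ \cdots\ Z_s)$ has $ZZ^{\mathsf T}=\sum_iZ_i^2$. By (2) and (3), the error is at most $2\sqrt2\,s\,q^{-d/4}+2^{-s}\le4s\,q^{-d/4}$. ∎

### 5.3. The Polynomial

Neither Lemma 5.1 nor Lemma 5.3 depends on the order of the matrices. This allows the second to be applied after the first.

**Lemma 5.4.** *Suppose that the ELG of Section 4 has a model of size $r$ and gap at most $1/\eta$, where $0<\eta\le1$. Then there is a polynomial $g$ with values in a Hilbert space, of degree at most $d$ in $(\mathbf 1_I,x)$, such that every configuration satisfies*
$$\Big|\,\|g(I,x)\|^2-(|I|-\eta)\Big|\le12\,rn^4q^{-d/10}.$$

*Proof.* Take the factorization of Lemma 3.1. Draw independently a frame, a uniform mask $\mu$, a uniform table $y$ and a uniform $v\in\{0,1\}^N$.

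Let $A(p,\sigma)$ be the factor of the label set of the plan with this frame, mask $\mu\oplus\chi(\sigma)$ and pointers $p$. Lemma 5.1 gives a matrix $M$ with $\mathbb E\|M\|^2\le1$. It depends only on the frame, $\mu$ and $y$.

For a configuration $(I,x)$, put $w=\mu\oplus\chi(v)\oplus\zeta$ and $\xi=(w,v)$. For every $p$, the scenario $(w,y)$ fits $(I,x)$ and the plan with $\sigma=v\oplus y(p)$. Apply Lemma 4.3 and average over $p$ to obtain
$$|I|-\eta=\rho\operatorname{Tr}\big(M\Phi_y(\xi)\big),\qquad\text{where}\quad\Phi_y(w,v)=\psi(v)\psi(v)^{\mathsf T}\otimes B_{c_{w,y}} .\tag{4}$$

For each $y$, the function $\Phi_y$ has trace at most 1 and does not depend on the frame. Let $Z$ be given by Lemma 5.3. With $\Lambda=q^{d/10}$, define
$$g(I,x)=\sqrt\rho\;\mathbf 1\big[\|M\|\le\Lambda\big]\,M^{1/2}Z(\xi),$$
regarded as an element of the Hilbert space of random matrices. For fixed random choices, only the marked coordinates of $\xi$ depend on $(I,x)$, and each of them is affine in $(\mathbf 1_I,x)$. So $g$ has degree at most $d$.

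Now take expectations in (4). The event $\|M\|>\Lambda$ contributes at most $\rho\,\mathbb E\|M\|^2/\Lambda\le\rho/\Lambda$. As $v$ varies, $M$ stays fixed and $\xi$ runs over a coset of $K$. The remaining error is therefore at most $\rho\Lambda\,\mathbb E\|\mathsf E(\Phi_y-ZZ^{\mathsf T})(\xi)\|$.

Given the frame and $y$, the point $\xi$ is uniform except that its $m$ marked switches are prescribed. Its density is thus at most $2^m$, and the total error is at most
$$\rho\big(\Lambda^{-1}+\Lambda\,2^m\,4s\,q^{-d/4}\big)=\rho\big(q^{-d/10}+16s\,8^dq^{-3d/20}\big).$$
By (1), both $16s$ and $8^d$ are at most $q^{d/40}$. The error is at most $2\rho\,q^{-d/10}$. ∎

## 6. Degree Lower Bound

The polynomial of Lemma 5.4 can exist only when $\eta$ is small. The reason is that a bounded polynomial of low degree changes little, on average, when the position of a cut moves slightly.

**Lemma 6.1.** *Let $F:\{0,1\}^{2^W}\to[-1,1]$ have degree at most $D$, where $1\le D\le W/2$. Along every coordinatewise increasing sequence $u^0,u^1,\dots$,*
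$$\sum_t|F(u^t)-F(u^{t-1})|\le(W/D)^{9D}.$$

*Proof.* After refining the sequence and renaming coordinates, $u^t$ has ones exactly in its first $t$ positions. Let $\partial_tF$ be the change in $F$ when coordinate $t$ goes from 0 to 1.

First, every point $x$ satisfies
$$\sum_t|\partial_tF(x)|\le4D^2.\tag{5}$$
To see this, take the coordinates whose flip increases $F(x)$, and flip each independently with probability $\theta$. The expected value of $F$ is a polynomial in $\theta$ of degree at most $D$, bounded by 1 on $[0,1]$. Its derivative at 0 is the sum of those increases, and is at most $2D^2$ by Markov's inequality for polynomials. The decreases are bounded in the same way.

Regard the coordinates as the leaves of a complete binary tree of depth $W$. Independently, give each non-root node the tag 0 or the tag 1, each with probability $\pi=D/(2W)$, and leave it blank otherwise. Let $X_t$ be the first tag on the path from the root to leaf $t$, or 0 if there is none.

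Fix $t$. Let $\mathcal B$ be the event that the $W$ non-root nodes on its path are blank, so that $\Pr[\mathcal B]=(1-D/W)^W\ge4^{-D}$. Let $\omega_1,\dots,\omega_W$ be the states of the siblings of these nodes, and define
$$\varphi(\omega)=\mathbb E[\partial_tF(X)\mid\mathcal B,\omega].$$
A monomial meets at most $D$ sibling subtrees. Hence $\varphi$ is a sum of functions that each depend on at most $D$ of the $\omega_i$.

Let $\omega^*$ give the tag 1 to left siblings and the tag 0 to right siblings. Then $\varphi(\omega^*)=F(u^t)-F(u^{t-1})$. The variables $\lambda_i=\mathbf 1[\omega_i=\omega_i^*]/\pi-1$ are independent, have mean zero and satisfy $|\lambda_i|\le1/\pi$. Moreover,
$$\varphi(\omega^*)=\mathbb E\Big[\varphi(\omega)\prod_{i=1}^W(1+\lambda_i)\Big].$$
When the product is expanded, terms with more than $D$ factors $\lambda_i$ contribute zero. At most $(eW/D)^D$ terms remain, so
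$$|F(u^t)-F(u^{t-1})|\le\Big(\frac{eW}D\Big)^D\Big(\frac{2W}D\Big)^D4^D\;\mathbb E|\partial_tF(X)|.$$
Summing over $t$ and using (5) gives the bound $4D^2(8e)^D(W/D)^{2D}\le(W/D)^{9D}$. ∎

**Lemma 6.2.** *Let $W=\lceil\log n\rceil$ and $\eta,\tau\in[0,1]$. Suppose that a Hilbert-space-valued polynomial $g$ of degree at most $d$ satisfies $\big|\|g(I,x)\|^2-(|I|-\eta)\big|\le\tau$ on all configurations. Then*
$$\eta\le2^m\tau+\frac{(W/d)^{30d}}{T}.$$

*Proof.* Let $x^{t,l}$ have ones exactly in the positions $i\ge(t-1)m+l$. Then $(I,x^{t,l})$ is a configuration whenever $l\in I$. We first show that, for $l_1\in I_1$ and $l_2,l_3\in I_2$,
$$\sum_{t=1}^T\Big|\big\langle g(I_1,x^{t,l_1}),\;g(I_2,x^{t,l_2})-g(I_2,x^{t,l_3})\big\rangle\Big|\le\Gamma:=(m+1)(W/d)^{18d}.\tag{6}$$

For fixed $I$, the admissible vectors $x$ form a cube, with one free bit between each two consecutive steps whose labels lie in $I$. So $\langle g(I_1,x),g(I_2,x')\rangle/(m+1)$ is a polynomial of degree at most $2d$, bounded by 1, on a cube of dimension at most $2mT\le2^W$. The $2T$ points at which it is evaluated in (6) form a chain, and the two points for each $t$ are consecutive in it. Lemma 6.1 gives (6).

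Split $[m]$ into sets $\mathcal A$ and $\mathcal C$ of sizes $2d+1$ and $d+1$. For $I\subseteq\mathcal A$, define
$$a_t(I)=\sum_{\emptyset\ne J\subseteq\mathcal C}(-1)^{|J|+1}g(I\cup J,\,x^{t,\min J}).$$
For nonempty $I\subseteq\mathcal A$, also define $b_t(I)=g(I,x^{t,\min I})$.

The alternating sum of a polynomial over a cube vanishes when the dimension exceeds the degree. Applied to $\|a_t(I)\|^2$, which has degree at most $2d$ in $\mathbf 1_I$, this gives
$$\sum_{\emptyset\ne I\subseteq\mathcal A}(-1)^{|I|+1}\|a_t(I)\|^2=\|a_t(\emptyset)\|^2\ge0.\tag{7}$$
Applied to $|I|-\eta$, together with the hypothesis, it gives
$$\sum_{\emptyset\ne I\subseteq\mathcal A}(-1)^{|I|+1}\|b_t(I)\|^2\le-\eta+2^m\tau.\tag{8}$$
Applied to $g$ on the subsets of $\mathcal C$, it gives
$$b_t(I)=\sum_{\emptyset\ne J\subseteq\mathcal C}(-1)^{|J|+1}g(I\cup J,\,x^{t,\min I}).$$

Thus $a_t(I)-b_t(I)$ is a signed sum of fewer than $2^{d+1}$ differences of the kind in (6). By their definitions, $a_t(I)+b_t(I)$ is a signed sum of $2^{d+1}$ vectors of the form $g(I_1,x^{t,l_1})$. Expanding the inner product of these two sums yields
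$$\sum_t\big|\,\|a_t(I)\|^2-\|b_t(I)\|^2\big|\le2^{2d+2}\,\Gamma .$$
Subtract (8) from (7) and average over $t$. The result is
$$\eta-2^m\tau\le\frac{2^{4d+3}\,\Gamma}{T}\le\frac{(W/d)^{30d}}{T}.\qquad∎$$

## 7. Integrality Gap

*Proof of Theorem 1.2.* Take $\alpha\le1$. The claimed bound is below 1 when $j<\sqrt{\log n}$, so assume $j\ge\sqrt{\log n}$. Put
$$u=\log\frac{2\log n}j\ge1,\qquad q=\lfloor2^{j/12}\rfloor,\qquad d=\Big\lfloor\frac j{2^{10}u}\Big\rfloor .$$
For large $n$ these satisfy (1). The function $t\log(W/t)$ increases for $t\le W/e$, and $W\le2^uj$. Hence
$$30d\log(W/d)\le\frac{30j}{2^{10}u}\,(10+u+\log u)\le\frac j2 .$$

Suppose that the ELG of Section 4 has a model with gap at most $n/2^j$ and size $r<n^{-7}q^{d/10}$. Lemma 5.4 applies with $\eta=2^j/n$ and gives an error $\tau\le12/n^3$. In particular, $2^m\tau\le1/T$. Since $T\ge n/(2q^5)$, Lemma 6.2 yields
$$\frac{2^j}n\le\frac{1+2^{j/2}}T\le\frac{4\cdot2^{11j/12}}n ,$$
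which is false for large $n$. Therefore $r\ge n^{-7}q^{d/10}$, and $d\log q=\Omega(j^2/u)$. ∎

The next statement shows that Corollary 1.3 leaves little room for improvement. It is a direct combination of known results.

**Proposition 7.1.** *Every feasible instance on a simple graph has a linear model of polynomial size with gap at most $n$. If $k=1$, it also has a linear model of size $n^{O(\log n)}$ with gap at most $2H_b$.*

*Proof.* The forest polytope has a polynomial-size extended formulation [Martin, 1991]. As a matroid polytope, it remains integral after adding $\sum_ex_e\ge n-k$. Add the constraints $nz_l\ge\sum_{e:\ell(e)=l}x_e$. Writing $x$ as a convex combination of feasible forests shows that $n\,c\cdot z\ge\mathrm{OPT}(c)$.

For $k=1$, repeated squaring gives a monotone formula of size $n^{O(\log n)}$ for connectivity. By Theorem 2.2, some model of that size gives total weight at least 1 to the labels crossing each cut.

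Fix $S$ with $\kappa(S)\ge2$, and add these inequalities over the components of its subgraph. A label $l$ has edges leaving at most $2(\kappa(S)-\kappa(S\cup\{l\}))$ components. So $2z$ satisfies the hypothesis of Theorem 2.1. ∎

## 8. Conclusion

For $k\le n/2$, no cost-independent reinforcement of the flow model that keeps its size polynomial can bring its worst-case gap down to $n^{1-\varepsilon}$. This remains true with new variables and semidefinite constraints. For $k=1$, size $n^{\Theta(\log n)}$ is necessary and sufficient in the worst case for a relaxation to come within a factor 2 of the greedy guarantee.

The bounds are asymptotic and require varying label costs. They do not restrict branching or cuts generated for one particular objective. The hard graphs also have labels of high frequency, so the best gap of compact models for constant $b$ is not determined here. Neither is the exact subpolynomial factor in Corollary 1.3(2).
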